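# The Degree of Constraints beyond Conditional Independence in Bayesian Networks with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with hidden variables imposes polynomial equality constraints on its observed distribution. Some follow from conditional independence, while others, such as Verma and rank constraints, do not. The degree of a constraint determines how many samples from one environment are needed to estimate it without bias. Let $r$ be the smallest number of states of a hidden variable or of an observed variable with both a parent and a child. In this paper we describe all constraints of degree at most $r$, for every network. A backward algorithm writes each of them as a combination of explicit binomials, all of which follow from conditional independence. This threshold is optimal, since a Verma constraint can have degree $r+1$. We also show that, for $n$ binary observed variables and unrestricted hidden variables, the degree needed to expose a violation by a positive distribution is $2^{\Theta(n)}$ in the worst case. These results determine how large the groups in multi-environment data must be before equality constraints reveal more than Markov equivalence.

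## 1 Introduction

Many datasets consist of a large number of small groups, such as the patients of one clinic or the pupils of one class. The groups may share a causal structure while its conditional probabilities vary arbitrarily between them, and some causes are usually unmeasured. Pooling the groups destroys the properties of the distribution that reflect the structure. A learner must instead use statistics that can be computed within a group and averaged across groups. The mean of a statistic of $d$ samples is a polynomial of degree $d$ in the underlying distribution.

Most constraint-based methods for learning a Bayesian network (BN) test conditional independences (Spirtes et al., 2000). For discrete variables these are quadratic equations. Hidden variables produce further equations, of which the best known is the Verma constraint (Robins, 1986; Verma and Pearl, 1990). These equations can separate graphs that have the same conditional independences.

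Finding all polynomial constraints of a BN is the *implicitisation problem*, raised for these models by Geiger and Meek (1998) and developed by Garcia et al. (2005). Computer algebra solves it only for very small networks. When the hidden variables are unrestricted, Tian and Pearl (2002) gave a procedure that finds equality constraints, and Evans (2018) proved it complete. However, this procedure produces identities between nested sums of ratios. It does not say which polynomials of a given degree are constraints. In particular, it leaves open how low the degree of a constraint can be if it carries information beyond conditional independence.

We make three contributions. First, we solve the implicitisation problem for every BN with hidden variables in all degrees up to a threshold $r$ set by the state spaces. Every constraint in this range follows from conditional independence. Secondly, we show that this fails in degree $r+1$, even for unrestricted hidden variables. Lastly, we show that the worst-case degree is exponential in the number of observed variables, with an exponential upper bound for all networks.

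Section 2 sets up the notation and relates degree to learning from grouped data. Section 3 presents the algorithm and the main theorem. Section 4 treats the degrees above the threshold, and Section 5 discusses what remains open. The proofs are in Appendix A.

## 2 Notation and Preliminaries

Let $\mathcal G$ be a directed acyclic graph whose finite vertex set $V$ is divided into observed vertices $O$ and hidden vertices $H$. Fix a topological order $<$. Write $\mathrm{pa}(v)$ for the parents of $v$, and $\mathrm{an}(S)$ for the set $S$ together with its ancestors. Each vertex has a state space $\mathcal X_v=\{1,\dots,r_v\}$ with $r_v\ge2$, and conditional probabilities $\theta_v(k\mid a)$ for $k\in\mathcal X_v$ and $a\in\mathcal X_{\mathrm{pa}(v)}$. We consider three models on $\mathcal X_O$:

- $\mathcal M(\mathcal G)$ contains the distributions $p(x_O)=\sum_{x_H}\prod_{v\in V}\theta_v(x_v\mid x_{\mathrm{pa}(v)})$.
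- $\mathcal M_\infty(\mathcal G)$, the *marginal model*, is defined in the same way with arbitrary state spaces for the hidden vertices.
- $\mathcal N(\mathcal G)$, the *ordinary Markov model*, contains the distributions that satisfy every conditional independence among observed vertices given by d-separation in $\mathcal G$.

These satisfy $\mathcal M(\mathcal G)\subseteq\mathcal M_\infty(\mathcal G)\subseteq\mathcal N(\mathcal G)$.

**Definition 1 (Constraint).** A *constraint* of a model is a homogeneous polynomial, or *form*, in the cell probabilities $p(x_O)$ that vanishes on the model. It is an *independence constraint* if it vanishes on $\mathcal N(\mathcal G)$.

Homogeneity is no restriction, because any term can be multiplied by $\sum_x p(x)$. For the same reason, statements about degree $d$ also cover lower degrees.

Call an observed vertex an *input* if it has no parent, and a *mediator* if it has both a parent and a child. The *threshold* $r$ of $\mathcal M(\mathcal G)$ is the smallest $r_v$ among the mediators and hidden vertices. The threshold of $\mathcal M_\infty(\mathcal G)$ is the smallest $r_v$ among the mediators. An empty minimum is $\infty$.

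**Example 1.** A first treatment $A$ produces a response $B$. The response guides a second treatment $C$, which affects an outcome $E$. A hidden health status $U$ affects $B$ and $E$. The graph is
$$A\to B\to C\to E,\qquad B\leftarrow U\to E .$$
Here $A$ is an input, and $B$ and $C$ are mediators.

The vertices $A$ and $E$ cannot be d-separated by observed vertices. The directed path is open given the empty set, and $A\to B\leftarrow U\to E$ is open given $B$ or $C$. The only d-separation among the observed vertices is that of $A$ from $C$ given $B$. However, when $\theta_C$ is positive the model also satisfies the Verma constraint
$$\sum_b\frac{p(a,b,c,e)}{\theta_C(c\mid b)}=p(a)\,g(c,e),\qquad g(c,e)=\sum_u\theta_U(u)\,\theta_E(e\mid c,u).\tag{1}$$

For $v\in O$, let $H_v$ be the set of hidden vertices that have a directed path to $v$ on which only $v$ is observed. For $S\subseteq O$, put $H_S=\bigcup_{v\in S}H_v$, and let $S^+$ be $S$ together with the observed parents of the vertices in $S\cup H_S$. Write $v\leftrightarrow w$ when $H_v\cap H_w\ne\emptyset$. The *districts* of $S$ are the connected components of $S$ under $\leftrightarrow$.

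A *record* $y$ is an assignment of values to a set $S\subseteq O$ that contains all inputs and satisfies $\mathrm{an}(S)\cap O=S$. Let $p(y)$ be the sum of the cell probabilities that agree with $y$. The *pieces* of $y$ are the pairs $(D,y_{D^+})$, one for each district $D$ of $S$. For a tuple of records $\mathbf y=(y^1,\dots,y^d)$, put $p(\mathbf y)=p(y^1)\cdots p(y^d)$. The pieces of $\mathbf y$ are those of its records, counted with multiplicity.

**Definition 2 (Exchange binomial).** An *exchange binomial* of degree $d$ is a difference $p(\mathbf y)-p(\mathbf z)$, where the $d$-tuples $\mathbf y$ and $\mathbf z$ have the same pieces.

**Example 1 (Continued).** The piece $(\{C\},(b,c))$ can be moved from the record $(a,b,c)$ to the record $(a',b)$. This gives the exchange binomial $p(a,b,c)\,p(a',b)-p(a,b)\,p(a',b,c)$.

### 2.1 Why the Degree?

The forms of degree $d$ are exactly the means of statistics of $d$ independent samples (Halmos, 1946). A constraint of degree $d$ therefore corresponds to a U-statistic of order $d$ whose mean is zero throughout the model.

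Now suppose that each group draws a distribution $p$ from a prior $\Pi$ and then draws $d$ samples from $p$. Even with unlimited groups, the learner sees only the law $P_\Pi=\int p^{\otimes d}\,d\Pi(p)$. Say that a distribution $q$ is *$d$-detectable* against a model if
$$\varepsilon\,q^{\otimes d}+(1-\varepsilon)P_{\Pi_1}\ne P_{\Pi_0}$$
for all $\varepsilon\in(0,1]$ and all priors $\Pi_0,\Pi_1$ on the model. In words, whenever a positive fraction of the groups follow $q$ and the rest follow the model, the data cannot be explained by the model alone. The following elementary fact is proved in Appendix A.1.

**Proposition 1.** *A distribution is $d$-detectable against a model if and only if it violates a constraint of that model of degree $d$.*

## 3 A Backward Algorithm to Recognise a Constraint

The difficulty in implicitisation comes from the relations $\sum_k\theta_v(k\mid a)=1$. The usual way to remove them is to eliminate one fixed state of each variable. This does not work well for a variable with children, because a state on which a child's probability is conditioned cannot be summed out of a record. We therefore choose the eliminated state separately for each term, after the descendants of the variable have been processed.

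A vertex is *active* in a record if the record assigns it and at least one of its proper descendants. A state $k$ of $v$ is *used* in a tuple if $v$ is active with value $k$ in some record of the tuple. If some state of $v$ is not used, the smallest such state is the *spare state* of $v$ in that tuple. A tuple is *reduced* if, at every vertex other than the inputs, none of its records takes the spare state.

The algorithm takes a form $f$ of degree $d$ and rewrites it as follows.

**Step 1: Initialisation.** Write $f$ as a linear combination of products $p(\mathbf y)$ in which every record assigns all of $O$.

**Step 2: Backward sweep.** Visit the observed vertices that are not inputs, from last to first. At the vertex $v$, consider each tuple in which $v$ has a spare state $s$. In each of its records $y$ with $y_v=s$, substitute
$$p(y)=p(y^{-v})-\sum_{k\ne s}p(y^{v\to k}),\tag{2}$$
and expand the product. Here $y^{-v}$ omits $v$, and $y^{v\to k}$ changes the value of $v$ to $k$.

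**Step 3: Merging.** Merge the tuples that have the same pieces, adding their coefficients. Return the merged coefficients.

In (2) the vertex $v$ is not active in $y$, so $y^{-v}$ is again a record. The substitution changes neither the states used at $v$ nor the values and used states at later vertices. Hence Step 2 ends with an expression for the same polynomial $f$ in which every tuple is reduced.

Our main theorem is stated below and proved in Appendix A.2.

**Theorem 1 (Constraints up to the threshold).** *Let the model be $\mathcal M(\mathcal G)$ or $\mathcal M_\infty(\mathcal G)$, with threshold $r$. For a form $f$ of degree $d\le r$, the following are equivalent:*

1. *$f$ is a constraint of the model;*
2. *every coefficient returned by the algorithm is zero;*
3. *$f$ is a linear combination of exchange binomials of degree $d$;*
4. *$f$ is an independence constraint.*

Thus two networks with the same observed variables and the same observed d-separations have identical constraints up to the smaller of their thresholds. Since conditional independences are quadratic equations, Proposition 1 gives the following.

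**Corollary 1 (Grouped data).** *For $2\le d\le r$, a distribution is $d$-detectable if and only if it violates a conditional independence implied by $\mathcal G$.*

When the mediators have infinitely many states, the theorem applies in every degree.

**Corollary 2 (Infinite state spaces).** *Suppose every mediator has infinitely many states. Let $h$ be a statistic of any fixed number of independent samples whose mean is zero under every finitely supported distribution in $\mathcal M_\infty(\mathcal G)$. Then its mean is zero under every finitely supported distribution $q$ in $\mathcal N(\mathcal G)$.*

To see this, let $d$ be the number of samples. Restrict each observed variable to a finite set that contains its support under $q$, keeping at least $d$ states for each mediator, and apply Theorem 1. So in this setting no U-statistic of any order is both centred on the model and sensitive to every violation of a Verma constraint.

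### 3.1 Related Work

Geiger and Meek (1998) computed the constraints of several small networks, including one with a Verma constraint. Garcia (2004) treated networks with three observed variables and one hidden variable. Solus (2026) gives a recent account of implicitisation for graphical models.

For fully observed networks, Garcia et al. (2005) described the ideal of constraints as a saturation. They showed that the conditional independence quadrics need not generate it, and conjectured that these quadrics account for its part of degree two. Nicklasson (2023) proved this for a class of toric networks. Our subject is the higher degrees, where other kinds of constraint exist and the answer depends on the state spaces.

Two special families were already understood. A mixture of $r$ product distributions satisfies no constraint of degree at most $r$ (Landsberg and Manivel, 2004). Models of marginal independence have binomial equations in marginal coordinates (Boege et al., 2022). We know of no earlier degree bound for general graphs that grows with the state spaces.

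Our proofs use several known ideas:

- Replacing one fixed state by a marginal sum appears in Garcia et al. (2005).
- Lemma 1 is the district factorisation of Tian and Pearl (2002) and Richardson (2003). We prove it in order to cover distributions with zeros.
- Giving each record its own hidden state is a form of polarisation, and resembles the inflation technique of Wolfe et al. (2019).
- Appendix A.4 uses the representation of no-signalling arrays as signed mixtures (Abramsky and Brandenburger, 2011).

The new ingredients are the term-by-term choice of the spare state and the linear independence established in Lemmas 2 and 3.

On the statistical side, Vandermeulen and Scott (2019) determine the group size needed to identify a finite mixture, and the argument for Proposition 1 is close to one of theirs. Guo et al. (2023) identify causal graphs from two samples per environment when the mechanisms vary independently. We place no such restriction on the prior.

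## 4 Networks beyond the Threshold

If the threshold is attained by a hidden variable, it is easy to see that Theorem 1 cannot be extended. Two variables with more than $r$ states and a single hidden parent with $r$ states have a joint table whose minors of order $r+1$ vanish. The next theorem, proved in Appendix A.3, shows that a mediator has the same effect however large the hidden state space is.

**Theorem 2 (Optimal threshold).** *Let $r\ge2$. In Example 1, take $r_A=r+1$, $r_B=r_C=r$ and $r_E=2$, so that $\mathcal M_\infty(\mathcal G)$ has threshold $r$. Then*
$$\det\big[\;p(a)\quad p(a,1,1,1)\quad p(a,2,1,1)\quad\cdots\quad p(a,r,1,1)\;\big]_{a=1,\dots,r+1}$$
*is a constraint of $\mathcal M_\infty(\mathcal G)$ of degree $r+1$, and it is not an independence constraint.*

Theorems 1 and 2 identify the best case: $r+1$ is the smallest group size at which equality constraints can reveal more than conditional independence. The next theorem, proved in Appendix A.4, concerns the worst case.

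**Theorem 3 (Worst case).**

*(a) For all $r\ge2$ and $n\ge4$, there is a graph with one hidden vertex and $n$ observed vertices of $r$ states each with the following properties. Every constraint of $\mathcal M_\infty(\mathcal G)$ of degree at most $r^{n-3}-2$ is an independence constraint. Some positive distribution in $\mathcal N(\mathcal G)$ violates a constraint of $\mathcal M_\infty(\mathcal G)$ of degree $r^{n-3}+2$.*

*(b) For every graph with $n$ observed vertices, a positive distribution that violates some constraint of $\mathcal M_\infty(\mathcal G)$ violates one of degree at most $4^n|\mathcal X_O|$.*

For binary variables, the group size needed to detect every positive distribution that is detectable at all therefore lies between $2^{n-3}-1$ and $8^n$ in the worst case. Groups of size two detect any failure of conditional independence.

## 5 Discussion

We have described the polynomial constraints of an arbitrary BN with hidden variables up to the degree set by its smallest mediator or hidden variable. In this range they carry only conditional independence information, and the range cannot be enlarged in general. Methods that use Verma constraints to refine a Markov equivalence class therefore need larger groups than methods based on conditional independence, and sometimes exponentially larger ones.

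Several questions remain. We do not give generators for the constraints above the threshold, nor the exact degree of the first non-independence constraint of each individual graph. The bases of the two exponentials in Theorem 3 differ. Finally, undetectability is an exact equality of laws for some fraction $\varepsilon>0$ of the groups, and we have not determined how large this fraction can be.

## Appendix A. Proofs

### A.1 Proof for Proposition 1

A form $f$ of degree $d$ is a linear function of $p^{\otimes d}$. Suppose that $f$ is a constraint and $f(q)\ne0$. Then this linear function equals $\varepsilon f(q)$ on the contaminated law and zero on $P_{\Pi_0}$, so $q$ is $d$-detectable.

Conversely, suppose that $q$ satisfies every constraint of degree $d$. By linear duality, $q^{\otimes d}=\sum_j\lambda_jp_j^{\otimes d}$ for finitely many $p_j$ in the model. Comparing total masses gives $\sum_j\lambda_j=1$. Let $\Lambda\ge1$ be the sum of the positive $\lambda_j$. Moving the negative terms to the left and dividing by $\Lambda$ gives an equality of laws with $\varepsilon=1/\Lambda$. ∎

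### A.2 Proof for Theorem 1

We begin with an observation about districts. Let $S\subseteq O$ satisfy $\mathrm{an}(S)\cap O=S$, so that $\mathrm{an}(S)=S\cup H_S$.

**(∗)** *Within $\mathrm{an}(S)$, keep only the edges that leave a hidden vertex. The connected components of the resulting graph are the sets $D\cup H_D$, where $D$ is a district of $S$.*

Indeed, the sets $\{v\}\cup H_v$ for $v\in S$ are connected and cover $\mathrm{an}(S)$. Each retained edge lies within one of them, and two of them meet exactly when $v\leftrightarrow w$.

**Lemma 1.** *Exchange binomials vanish on $\mathcal N(\mathcal G)$.*

*Proof.* Let $q\in\mathcal N(\mathcal G)$, and let $y$ be a record on $S$. For $v\in S$, put $S_v=\{w\in S:w\le v\}$. Let $D_v$ be the district of $S_v$ that contains $v$, and put $T_v=D_v^+\setminus\{v\}$.

Consider the moral graph of $\mathrm{an}(S_v)$. The vertex $v$ has no child in $\mathrm{an}(S_v)$. By (∗), the children of $H_{D_v}$ in $\mathrm{an}(S_v)$ lie in $D_v\cup H_{D_v}$. All parents of $D_v\cup H_{D_v}$ lie in $D_v^+\cup H_{D_v}$. Hence every neighbour of the set $\{v\}\cup H_{D_v}$ lies in that set or in $T_v$. By the moralisation criterion (Lauritzen, 1996), $T_v$ d-separates $v$ from $S_v\setminus D_v^+$.

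Set undefined conditional probabilities to zero. Then
$$q(y)=\prod_{v\in S}q(y_v\mid y_{T_v}).$$
If $q(y)>0$, this follows from the chain rule. If $q(y)=0$, the first $v$ with $q(y_{S_v})=0$ contributes a zero factor.

For $v$ in a district $D$ of $S$, the set $D_v$ is the component of $v$ in $\{w\in D:w\le v\}$, and $T_v\subseteq D^+$. So the product of the factors with $v\in D$ depends only on the piece $(D,y_{D^+})$. It follows that $q(\mathbf y)$ depends only on the pieces of $\mathbf y$. ∎

The next two lemmas concern the whole graph, including its hidden vertices. Let $\mathcal P_v$ be the ring of real polynomials in the $\theta_v(k\mid a)$, modulo the relations $\sum_k\theta_v(k\mid a)=1$. For any state $s$, this is the polynomial ring in the free coordinates $\theta_v(k\mid a)$ with $k\ne s$. We work in $\mathcal P=\bigotimes_v\mathcal P_v$.

For an assignment $x$ to a set $W=\mathrm{an}(W)$, put $m(x)=\prod_{v\in W}\theta_v(x_v\mid x_{\mathrm{pa}(v)})$. Summing out the other vertices from last to first shows that $m(x)$ is the sum of $m$ over all extensions of $x$ to $V$. For a tuple, put $m(\mathbf x)=\prod_i m(x^i)$.

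**Lemma 2 (Splitting).** *Let $Z\subseteq V$, and suppose that every vertex of $\mathrm{an}(Z)$ that has a parent has at least $d$ states. Fix $a_1,\dots,a_{d-1}\in\mathcal X_Z$. Suppose that $\sum_{\mathbf x}c_{\mathbf x}m(\mathbf x)=0$, where the sum is over $\mathbf x\in\mathcal X_V^d$ with $x^i_Z=a_i$ for all $i<d$. Then, for each $b\in\mathcal X_Z$, the terms with $x^d_Z=b$ sum to zero.*

*Proof.* We use induction on $|V|$. The empty graph is trivial. Let $u$ be the last vertex, and write $m(\mathbf x)=m'(\mathbf x)\,\ell(\mathbf x)$, where $\ell(\mathbf x)\in\mathcal P_u$ collects the factors at $u$.

Expand each $\ell(\mathbf x)$ in a basis of $\mathcal P_u$. The coefficient of each basis element is a relation on $\mathcal G-u$, to which the induction hypothesis applies with the set $Z\setminus\{u\}$. Recombining these relations shows that the original one splits according to $x^d_{Z\setminus\{u\}}$. If $u\notin Z$, we are done. Otherwise we may assume that $x^d_{Z\setminus\{u\}}$ is fixed, and it remains to split according to $x^d_u$. For $i<d$, let $k_i$ be the value of $u$ in $a_i$.

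Suppose first that $u$ has no parent. Then $\ell(\mathbf x)$ is the fixed nonzero element $\prod_{i<d}\theta_u(k_i)$ multiplied by $\theta_u(x^d_u)$. These products are linearly independent for different values of $x^d_u$, so the relation splits.

Now suppose that $P=\mathrm{pa}(u)$ is not empty. Since $r_u\ge d$, there is a state $s\notin\{k_1,\dots,k_{d-1}\}$. Use the free coordinates that omit $s$, and substitute
$$\theta_u(s\mid a)=1-\sum_{k\ne s}\theta_u(k\mid a).$$
The part of the relation that has degree $d-1$ in these coordinates is
$$\sum_{\mathbf x:\,x^d_u=s}c_{\mathbf x}\,m'(\mathbf x)\,\nu(\mathbf x)=0,\qquad\nu(\mathbf x)=\prod_{i<d}\theta_u(k_i\mid x^i_P).$$
So, for each monomial $\nu$, the terms $c_{\mathbf x}m'(\mathbf x)$ with $x^d_u=s$ and $\nu(\mathbf x)=\nu$ sum to zero.

The monomial $\nu$ determines the multiset $\{x^i_P:i<d\}$, and permuting the first $d-1$ assignments does not change $m'(\mathbf x)$. We may therefore apply the induction hypothesis to $\mathcal G-u$ with the set $P$. It shows that the sum still vanishes when we also fix $x^d_P=a$. Multiply this smaller sum by $\nu\,\theta_u(s\mid a)$, and add over $\nu$ and $a$. We find that the terms of the original relation with $x^d_u=s$ sum to zero.

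In each remaining term, $\ell(\mathbf x)$ is a monomial in the free coordinates whose multiset of states is $\{k_1,\dots,k_{d-1},x^d_u\}$. Different values of $x^d_u$ give different monomials, so these terms split as well. ∎

A *full record* is an assignment to a set $W=\mathrm{an}(W)\subseteq V$ that contains all inputs. The definitions of active, used, spare and reduced carry over to full records, and now apply to hidden vertices too.

The *factors* of a full record $x$ are the triples $(v,x_v,x_{\mathrm{pa}(v)})$ for $v\in W$. The *profile* $\mu$ of a tuple $\mathbf x$ is the multiset of the factors of all its records. It determines $m(\mathbf x)$, which we write as $\theta^\mu$.

A vertex is active in a full record exactly when one of its children is assigned. Hence the states used at $v$ can be read from the factors at the children of $v$. In particular, whether a tuple is reduced depends only on its profile.

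**Lemma 3 (Independence).** *Suppose that all mediators and hidden vertices have at least $d$ states. As $\mu$ ranges over the distinct profiles of reduced $d$-tuples of full records, the elements $\theta^\mu$ are linearly independent in $\mathcal P$.*

*Proof.* Number the vertices in topological order, and suppose that $\sum_\mu c_\mu\theta^\mu=0$. Write $\mu_{>v}$, $\mu_{\le v}$ and $\mu_{<v}$ for the factors of $\mu$ at the indicated vertices. We show by backward induction on $v$ that, for every multiset of factors $\rho$,
$$\sum_{\mu:\,\mu_{>v}=\rho}c_\mu\,\theta^{\mu_{\le v}}=0.\tag{3}$$
For $v=|V|$ this is the hypothesis. For $v=0$ it says that every $c_\mu$ is zero.

Assume (3) for $v$, and fix a $\rho$ that occurs. We must show that the sum splits according to the factors at $v$. All profiles in the sum have the same used states at $v$, because $\rho$ determines them. There are three cases.

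*Case 1: $v$ is an input.* Every record assigns $v$. The factors at $v$ therefore give monomials of degree exactly $d$ in $\theta_v(1),\dots,\theta_v(r_v)$. Distinct monomials of equal degree remain linearly independent on the hyperplane $\sum_k\theta_v(k)=1$, so the sum splits.

*Case 2: $v$ is not an input and has a spare state $s$.* No factor at $v$ has the state $s$. Distinct multisets of factors at $v$ then give distinct monomials in the free coordinates that omit $s$, so the sum splits.

*Case 3: $v$ is not an input and all its states are used.* Then $v$ has a child, so it is a mediator or is hidden, and $r_v\ge d$. As there are only $d$ records, $r_v=d$ and each state occurs in exactly one record. So (3) takes the form
$$\sum_{a_1,\dots,a_d}F_{a_1,\dots,a_d}\prod_{k=1}^d\theta_v(k\mid a_k)=0,$$
where $F_{a_1,\dots,a_d}$ is the corresponding sum of terms $c_\mu\theta^{\mu_{<v}}$. Eliminate the state $d$, and take the coefficient of the monomial $\prod_{k<d}\theta_v(k\mid a_k)$. This gives
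$$\sum_{a_d}F_{a_1,\dots,a_d}=0\qquad\text{for all }a_1,\dots,a_{d-1}.$$

Each term of $F_{a_1,\dots,a_d}$ is a multiple of a product $m(z^1)\cdots m(z^d)$, where $z^k$ assigns an ancestral set of vertices before $v$ and $z^k_{\mathrm{pa}(v)}=a_k$. Expand each $m(z^k)$ into assignments to all the vertices before $v$.

Every vertex of $\mathrm{an}(\mathrm{pa}(v))$ has a child. If it also has a parent, it is a mediator or is hidden, and so has at least $d$ states. Lemma 2 therefore applies to the graph on the vertices before $v$, with $Z=\mathrm{pa}(v)$. It gives $F_{a_1,\dots,a_d}=0$ for all $a_1,\dots,a_d$, as required. ∎

We now return to the observed vertices. A *lift* of a record on $S$ is an extension of it to $\mathrm{an}(S)=S\cup H_S$. A lift of a tuple lifts each of its records. Under the parametrisation of $\mathcal M(\mathcal G)$,
$$p(\mathbf y)=\sum_{\mathbf x\text{ a lift of }\mathbf y}m(\mathbf x).\tag{4}$$

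Every lift of a reduced tuple is reduced. Indeed, lifting does not change which observed vertices are active. A hidden vertex is active in every lifted record that assigns it, so it never takes its spare state.

When all hidden vertices have at least $d$ states, define the *marked lift* of $\mathbf y$ by giving the state $i$ to every hidden vertex of the $i$th record.

**Lemma 4.** *If some lift of $\mathbf z$ has the same profile as the marked lift of $\mathbf y$, then $\mathbf y$ and $\mathbf z$ have the same pieces.*

*Proof.* For any lifted tuple, form a graph whose nodes are the occurrences of its factors. Within each record, join the factor at a hidden vertex to the factors at its children. By (∗), the components correspond to the districts $D$ of the individual records. The factors in a component determine both $D$ and the values on $D^+$. So this graph, with its nodes labelled by factors, determines the pieces.

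In the profile of a marked lift, the factors at any one hidden vertex $u$ have distinct states. Consider any lifted tuple with this profile, and a factor $(w,k,a)$ at a child $w$ of $u$. Its record contains a factor at $u$ with the state $a_u$, and there is only one such factor in the whole tuple. The profile therefore determines all the edges of the labelled graph, and hence the pieces. ∎

**Completing the proof.** Consider first $\mathcal M(\mathcal G)$. Statement 2 implies statement 3, because Step 2 preserves $f$, and a combination of tuples with equal pieces whose coefficients sum to zero is a combination of exchange binomials. Statement 3 implies statement 4 by Lemma 1. Statement 4 implies statement 1 because $\mathcal M(\mathcal G)\subseteq\mathcal N(\mathcal G)$.

It remains to show that statement 1 implies statement 2. Choose one reduced tuple $\mathbf y$ from each class merged in Step 3, and let $c_{\mathbf y}$ be the merged coefficient. Then $\sum_{\mathbf y}c_{\mathbf y}p(\mathbf y)$ differs from $f$ by a combination of exchange binomials, so it is a constraint. After substituting (4), it vanishes on an open set of parameters and is therefore zero in $\mathcal P$.

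All the profiles that occur are reduced. By Lemma 3, the total coefficient of each profile is zero. By Lemma 4, the profile of the marked lift of $\mathbf y$ arises from no other chosen tuple, so its total coefficient is a positive integer multiple of $c_{\mathbf y}$. Hence $c_{\mathbf y}=0$.

Finally, a constraint of $\mathcal M_\infty(\mathcal G)$ is a constraint of the model in which every hidden vertex has $\max(d,2)$ states, so it satisfies statement 2. The other three implications are unchanged. ∎

### A.3 Proof for Theorem 2

Take a distribution in $\mathcal M_\infty(\mathcal G)$. If $\theta_C(1\mid b)=0$ for some $b$, the corresponding column of the matrix is zero. Otherwise, (1) with $c=e=1$ is a nontrivial linear dependence among the columns. In both cases the determinant vanishes.

Now let $A$, $B$ and $C$ be independent and uniform, and let $E=1$ exactly when $A=B$. This distribution lies in $\mathcal N(\mathcal G)$ by Example 1. The first column of the matrix is a positive constant vector, and the column for $b$ is a positive multiple of the $b$th unit vector. Only the first column has a nonzero entry in row $r+1$, so the determinant is nonzero. ∎

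### A.4 Proof for Theorem 3

**Part (a).** In Example 1, replace $B$ by vertices $B_1,\dots,B_{n-3}$, with edges $A\to B_i$, $U\to B_i$, $B_i\to C$, and $B_i\to B_j$ for $i<j$. Regard $B=(B_1,\dots,B_{n-3})$ as one variable with $K=r^{n-3}$ states. The marginal model is then that of Example 1.

As before, the only d-separation among the observed vertices is that of $A$ from $C$ given $B$. So $\mathcal N(\mathcal G)$ consists of the distributions
$$q(a,b,c,e)=\pi(a)\,\beta(b\mid a)\,\gamma(c\mid b)\,\varphi(e\mid a,b,c).\tag{5}$$

*The lower bound.* Let $f$ be a constraint of $\mathcal M_\infty(\mathcal G)$ of degree at most $K-2$. For fixed $\pi$ and $\gamma$, it vanishes on the table
$$\pi(a)\,\gamma(c\mid b)\,Q(b,e\mid a,c)$$
whenever $Q$ is a convex combination of products $\beta'(b\mid a)\,\eta(e\mid c)$ of stochastic matrices. A polynomial that vanishes on a convex set vanishes on its affine hull.

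This affine hull contains every real array $Q$ for which

- $\sum_bQ$ does not depend on $a$,
- $\sum_eQ$ does not depend on $c$, and
- $\sum_{b,e}Q=1$.

Indeed, the first two conditions describe the tensor product of the linear spans of the two sets of stochastic matrices. The third makes the coefficients of the products sum to one.

Fix $\pi$, $\beta$ and $\varphi$ in (5), and write $F(\gamma)=f(q)$. Suppose that $\gamma(1\mid b')=\gamma(2\mid b'')=1$ for two distinct states $b'$ and $b''$. Then for every $c$ there is a state $b_c$ with $\gamma(c\mid b_c)=0$. Define
$$Q(b,e\mid a,c)=\beta(b\mid a)\,\varphi(e\mid a,b,c)\quad\text{for }b\ne b_c,$$
$$Q(b_c,e\mid a,c)=\frac1r-\sum_{b\ne b_c}Q(b,e\mid a,c).$$
Then $\sum_bQ=1/r$ and $\sum_eQ=\beta(b\mid a)$, so $Q$ lies in the affine hull. Moreover $\pi\gamma Q=q$, because the entries at $b_c$ are multiplied by zero. Hence $F(\gamma)=0$ for every such $\gamma$.

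Now $F$ is a polynomial of degree at most $K-2$ in the free coordinates of the $K$ rows $\gamma(\cdot\mid b)$. Suppose that it is nonzero, and choose a monomial of $F$ of highest degree. There are two rows $b'$ and $b''$ whose coordinates do not appear in it.

Substitute the constants above into those two rows. Every monomial that involves them either vanishes or drops in degree, so the chosen monomial survives. This contradicts the vanishing just proved. Thus $F$ is identically zero, and $f$ vanishes on $\mathcal N(\mathcal G)$.

*The upper bound.* For $a\ne a'$, consider the form
$$\sum_b\big[p(a')\,p(a,b,c,e)-p(a)\,p(a',b,c,e)\big]\,p(b)\prod_{b'\ne b}p(b',c),$$
which has degree $K+2$. By (1), it vanishes at the positive distributions in $\mathcal M_\infty(\mathcal G)$, and by continuity it vanishes at all of them.

Let $A$, $B$ and $C$ be independent and uniform. Let $E$ depend only on $A$, with positive conditional probabilities satisfying $q(e\mid a)\ne q(e\mid a')$. This distribution is positive and lies in $\mathcal N(\mathcal G)$. All $K$ terms of the form are equal and nonzero, so it violates the constraint.

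**Part (b).** Call $b\in S\subseteq O$ *childless in $S$* if $b\notin(S\setminus\{b\})^+$. Consider sequences of nonempty sets that start at $O$, in which each step either passes to a district or deletes a childless vertex.

Given a positive distribution $q$, we attach to each set $S$ in such a sequence a positive function $\kappa_v$ for every $v\in S$. Each $\kappa_v$ depends only on $x_{\le v}$ and sums to one over $x_v$.

- For $S=O$, take $\kappa_v=q(x_v\mid x_{<v})$.
- On passing to a district, keep the functions of its vertices.
- On deleting $b$, keep $\kappa_v$ for $v<b$. For $v>b$, replace it by
$$\frac{\sum_{x_b}\prod_{u\in S,\;b\le u\le v}\kappa_u}{\sum_{x_b}\prod_{u\in S,\;b\le u<v}\kappa_u}.\tag{6}$$

Put $k_S=\prod_{v\in S}\kappa_v$, so that the $\kappa_v$ are the successive conditionals of the kernel $k_S$. By construction, $k_S$ is the product of the $k_D$ over its districts. Telescoping (6) gives $k_{S\setminus\{b\}}=\sum_{x_b}k_S$. Consider the conditions
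$$k_S(x)=k_S(x')\quad\text{whenever }x_{S^+}=x'_{S^+},\tag{7}$$
taken over all such sequences. We use two published results.

*Tian and Pearl (2002).* For a positive distribution in $\mathcal M_\infty(\mathcal G)$, let $Q[S]=\sum_{x_{H_S}}\prod_{v\in S\cup H_S}\theta_v$, with integrals in place of sums where needed. This is a function of $x_{S^+}$, and $Q[O]$ is the observed distribution. Summing out a childless vertex $b$ gives $Q[S\setminus\{b\}]$. For a district $D$ of $S$, the function $Q[D]$ is the product over $v\in D$ of the successive conditionals of $Q[S]$. Consequently $k_S=Q[S]$, and (7) holds.

*Evans (2016, 2018).* The marginal model has the same Zariski closure as the nested Markov model. The latter is defined recursively (Evans, 2018, Definition 3.1). A kernel for $S$, depending only on $x_{S^+}$, is nested Markov if two conditions hold: when $S$ has several districts it factorises into nested Markov kernels for them, and summing out any childless vertex gives a nested Markov kernel. By induction on $|S|$, a positive $q$ that satisfies (7) is nested Markov, and so it satisfies every constraint of $\mathcal M_\infty(\mathcal G)$.

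A positive $q$ that violates some constraint therefore violates an instance of (7). It remains to bound the degree of these equations.

We claim that, after the deletion of $b_1,\dots,b_t$, each value of $\kappa_v$ for the $i$th observed vertex $v$ is a ratio of two forms in $q$. These forms are positive on positive tables, and have equal degree at most
$$r_{b_1}\cdots r_{b_t}\binom{i+t-1}{t}.$$
This holds for $t=0$, and passing to a district preserves it. For a deletion, multiply the numerator and denominator of (6) by the product of the denominators of the $\kappa_u$, taken over all $x_b$ and all $u\in S$ with $b\le u\le v$. The claim then follows from
$$\sum_{j\le i}\binom{j+t-1}{t}=\binom{i+t}{t+1}.$$

The deleted vertices are distinct and $t\le n-1$. Hence $k_S(x)$ is a ratio of forms of equal degree at most
$$|\mathcal X_O|\binom{n+t}{t+1}\le|\mathcal X_O|\,2^{2n-1}.$$
Cross-multiplying the violated instance of (7) gives a form of degree at most $4^n|\mathcal X_O|$ that is nonzero at $q$.

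This form vanishes on the positive distributions in $\mathcal M_\infty(\mathcal G)$. These are dense in the model, as can be seen by mixing the conditional distribution of each observed vertex with the uniform one. So the form is a constraint. ∎
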